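# On the Cost of Informative Prices in Prediction Markets When Participants Vote on the Outcome

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The sponsor of a prediction market wants to read the price as a forecast while the outcome is still open. That reading is in doubt when the traders also decide the outcome. In a market on a committee's vote, a member who has bought shares has a reason to vote yes. She also has a reason to leave the price where it tempts her colleagues to do the same.

Chakraborty and Das [2014; 2016] isolate this effect in a two-agent game. Alice trades with a market scoring rule (MSR) [Hanson 2007], Bob trades after her unless he is absent, and the security pays their average vote. Alice quotes her expectation of the outcome if Bob's absence probability $\pi$ exceeds a cross-over value. Otherwise she quotes a fixed collusive price. The cross-over depends on the rule, and they plot it for three standard rules. We ask how much better the best rule can do, and what it costs.

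Other work on outcome manipulation [Ottaviani and Sørensen 2007] has led to remedies that add payments, for instance to align traders with the sponsor [Shi et al. 2009] or to reward truthful votes [Freeman et al. 2017]. We change only the scoring rule. The closest design results are those of Oesterheld et al. [2023] for a single forecaster whose report moves a binary outcome through a given Lipschitz map. They show that exponential rules make reports nearly accurate, and that exponentially varying stakes are necessary. In our setting, the feedback comes from later traders. It is discontinuous, and it changes when the rule changes.

We first solve the design problem for two agents. Some differentiable, strictly proper rule gives an informative price at every belief if and only if $\pi>4\sqrt3-6\approx0.928$. If the most extreme beliefs are excluded, however, collusive pricing can be removed at every $\pi\in(0,1)$. The subsidy needed is less than twice that of the quadratic rule, with no loss of market depth.

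Our main finding is that this remedy breaks down when Bob's half of the vote is divided among $k$ followers, while Alice keeps her half. Consider rules at least as deep as the quadratic rule, and a fixed range of beliefs.

- If the followers are present or absent together, the least subsidy for an informative price is exponential in $k$. We determine it within a factor $O(k^2)$.
- If they are present independently, and those present know the absentees' votes, the least subsidy for a fixed price error below $(1-\pi)/4$ is $e^{\Theta(\sqrt k)}$.

The two-agent game was proposed as a window on worst-case manipulation. For a sponsor who chooses the rule, many small followers are far worse than one large one.

## 2. MODEL

Alice and $k$ followers receive binary signals from a common prior. Let $q_0\in(0,1)$ be Alice's posterior expectation of the fraction of followers with signal $0$. The market opens at $1/2$, and Alice moves the price to $p_A$. The followers who are present then trade once each, in a fixed order. Finally, everyone votes, and the security pays
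$$v=\frac{v_A}{2}+\frac1{2k}\sum_{i=1}^k v_i .$$
Absent followers vote their signals. Traders maximize their expected market payoffs, and equilibrium means perfect Bayesian equilibrium.

Participation is independent of the signals. Fix $\pi\in(0,1)$ and put $\varepsilon=1-\pi$. We consider two participation laws, both of which give the game of Chakraborty and Das when $k=1$.

- **Joint.** All followers are present with probability $\varepsilon$, and otherwise none is.
- **Independent.** Each follower is present with probability $\varepsilon$, independently. In this version, the followers' signals are i.i.d. given Alice's signal $s_A$. After Alice trades, those present learn who is present and how the absentees vote.

A *rule* is a continuous, strictly convex function $G$ on $[0,1]$ that is differentiable on $(0,1)$. Its score is $s(p,v)=G(p)+G'(p)(v-p)$ [Savage 1971], and moving the price from $p$ to $p'$ pays $s(p',v)-s(p,v)$. This class includes the logarithmic, quadratic and spherical rules.¹

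The *subsidy* $B$ is the market maker's worst-case loss. Scaling a rule changes $B$ but not the equilibria, so we compare subsidies at a fixed market depth (cf. Abernethy et al. [2013]). A rule is *deep* if $G(p)-(2p-1)^2$ is convex. The quadratic rule $G(p)=(2p-1)^2$ is deep and has $B=1$.

We keep the names that Chakraborty and Das give to the two regimes. An equilibrium is *LPP* (low participation probability) at $q_0$ if $p_A=\mathbb E[v\mid s_A,p_A]$, and *HPP* (high participation probability) otherwise.

**Coordinates.** Let $\sigma=\pm1$ be the direction of Alice's trade, and put
$$x=\sigma(2p-1),\qquad X=\sigma(2v-1),\qquad g(x)=G(p)-G(\tfrac12)-G'(\tfrac12)(p-\tfrac12).$$
Then $g(0)=g'(0)=0$. With $\ell(x,X)=g(x)+g'(x)(X-x)$, a move from $x$ to $x'$ pays
$$\ell(x',X)-\ell(x,X)=\int_x^{x'}(X-u)\,dg'(u).$$
Note that $\ell(\cdot,X)$ strictly increases up to $X$ and strictly decreases after it. The subsidy is the larger of the two values of $g(1)$, one for each $\sigma$. For a deep rule, $g'(x')-g'(x)\ge2(x'-x)$ whenever $x'\ge x$, and so $B\ge1$. We specify symmetric rules by giving $g$ on $[0,1]$ and setting $G(p)=g(|2p-1|)$.

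Each payoff is affine in $X$. Hence Alice votes in the direction $\sigma$, a follower who raises $x$ (*buys*) votes with her, and one who lowers it (*sells*) votes against her. So $X$ is the fraction of followers voting with Alice. Let $t$ be her expected fraction of follower signals on her side: $t=1-q_0$ if $\sigma=1$, and $t=q_0$ otherwise. Put $\bar t=\max(q_0,1-q_0)$.

¹ If $G'$ is infinite at an endpoint, anyone who quotes that endpoint ahead of another trader is exploited and earns $-\infty$. We omit those subgames. Leaving the price unchanged pays zero, which will never be optimal. Off the equilibrium path, we treat a follower who does so as a seller, and Alice as having $\sigma=1$.

## 3. EQUILIBRIUM ANALYSIS

Put $w=1/k$. Suppose that $j\ge1$ followers have yet to trade and that the other followers' votes contribute $a$ to $X$. We call $[a,b]\subseteq[0,1]$, where $b=a+jw$, the *window*. The case $j=1$ of our first lemma is the threshold argument of Chakraborty and Das.

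LEMMA 3.1. *Each window has a threshold $\theta=\theta(a,b)\in(a,b)$, increasing in both endpoints, with the following property. In every equilibrium, $X=b$ if the current quote is below $\theta$, $X=a$ if it is above $\theta$, and $X\in\{a,b\}$ if it equals $\theta$. There is an equilibrium in which ties are resolved in the direction of the preceding trade.*

*For $j=1$, we have $g'(\theta)=k(g(b)-g(a))$. For $j\ge2$, put $\theta^-=\theta(a,b-w)$ and $\theta^+=\theta(a+w,b)$. Then $\theta^-<\theta<\theta^+$ and*
$$\int_\theta^{\theta^+}(b-u)\,dg'(u)=\int_{\theta^-}^{\theta}(u-a)\,dg'(u).\tag{1}$$

PROOF. We use induction on $j$. The last trader, facing $x$, does best by quoting the outcome that he will produce. He therefore compares $g(b)-\ell(x,b)$ with $g(a)-\ell(x,a)$. The difference is $g(b)-g(a)-w g'(x)$, which settles $j=1$.

Let $j\ge2$. We have $\theta^-<\theta^+$, because these numbers are separated by $a+w$ when $j=2$, and by $\theta(a+w,b-w)$ when $j>2$. Define
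$$U^+(x)=\ell(\theta^+,b)-\ell(x,b),\qquad U^-(x)=\ell(\theta^-,a)-\ell(x,a).$$
The difference $U^+-U^-$ is a constant minus $(b-a)g'(x)$. It is positive at $\theta^-$ and negative at $\theta^+$. Let $\theta$ be its unique zero. This gives (1) and, by iteration, monotonicity in the endpoints.

Suppose that the current quote is $x\le\theta$, so that $U^+(x)>0$. By induction, a trade to $x'$ has one of four results.

- A purchase with $x'\le\theta^+$ and $X=b$ pays at most $U^+(x)$, with equality only at $x'=\theta^+$.
- A purchase with $x'\ge\theta^+$ and $X=a+w$ pays at most $\ell(\theta^+,a+w)-\ell(x,a+w)<U^+(x)$.
- A sale with $x'\ge\theta^-$ and $X=a$ pays at most $U^-(x)$.
- A sale with $x'\le\theta^-$ and $X=b-w$ loses money if $x\le\theta^-$. Otherwise, it pays at most $\ell(\theta^-,b-w)-\ell(x,b-w)<U^-(x)$.

Buying to just below $\theta^+$ secures a payoff arbitrarily close to $U^+(x)$. So an equilibrium has $X=b$ if $x<\theta$, and $X\in\{a,b\}$ if $x=\theta$. The case $x\ge\theta$ is the mirror image. Under the stated tie-breaking rule, buying to $\theta^+$ or selling to $\theta^-$ attains the supremum, so an equilibrium exists. ∎

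The next lemma says how far the choice of rule can move a threshold. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and put
$$S=a+w(U_1+\dots+U_j),\qquad Q_c(a,b)=\Pr(S>c).$$

LEMMA 3.2. *For every rule, window and $c\in(0,1)$,*
$$g'(\theta(a,b))\ge g'(c)\,Q_c(a,b).\tag{2}$$
*If also $c\le1-w$, then*
$$g'(\theta(a,b))\le g'(c)+kB\,Q_c(a,b).\tag{3}$$

PROOF. Let $H_j(r)=\frac1{j!}\sum_i(-1)^i\binom ji(r-i)_+^j$ be the distribution function of $U_1+\dots+U_j$. Comparing terms gives, for $j\ge2$,
$$jH_j(r)=rH_{j-1}(r)+(j-r)H_{j-1}(r-1).$$
This is a form of the B-spline recurrence [de Boor 1972]; its weights are those of the OK Corral process [Williams and McIlroy 1998]. Since $Q_c(a,b)=H_j(k(b-c))$, it yields
$$(b-a)Q_c(a,b)=(b-c)Q_c(a+w,b)+(c-a)Q_c(a,b-w).\tag{4}$$

Write $y,y^\pm$ for the values of $g'$ at $\theta,\theta^\pm$. The slope $k(g(1)-g(1-w))$ is at most $kB$. Hence $0<y\le kB$ for every window, and $g'(u)\le kB$ for $u\le1-w$. Both claims follow at once if $c\notin(a,b)$, so assume $a<c<b$.

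If $j=1$, then $y=k\int_a^b g'$ and $Q_c=k(b-c)$. Thus
$$g'(c)Q_c\le y\le g'(c)+g'(b)Q_c.$$
When $c\le1-w$, we have $b\le1-w$ and so $g'(b)\le kB$. This proves both claims for $j=1$.

Let $j\ge2$. For (2), we may assume $\theta<c$. Then (1) gives
$$(b-c)\big(\min\{y^+,g'(c)\}-y\big)\le(c-a)(y-y^-).$$
By induction, $\min\{y^+,g'(c)\}\ge g'(c)Q_c(a+w,b)$ and $y^-\ge g'(c)Q_c(a,b-w)$. Now (4) gives (2).

For (3), we may assume $\theta>c$. Then (1) gives
$$(b-c)(y^+-y)\ge(c-a)\big(y-\max\{y^-,g'(c)\}\big).$$
By induction, $y^+\le g'(c)+kBQ_c(a+w,b)$ and $\max\{y^-,g'(c)\}\le g'(c)+kBQ_c(a,b-w)$. Now (4) gives (3). ∎

COROLLARY 3.3. *For a deep rule, every threshold is within*
$$\gamma=\frac1k+\sqrt{\frac{\ln(k^2B)}{6k}}$$
*of the midpoint $m$ of its window.*

PROOF. We have $\mathbb E e^{\lambda(U_1-1/2)}=\sinh(\lambda/2)/(\lambda/2)\le e^{\lambda^2/24}$. So each tail of $S$ at distance $d$ from $m$ has probability at most $e^{-6kd^2}$.

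If $\theta>m+w$, apply (3) with $c=\theta-w$. If $\theta<m-w$, apply (2) with $c=\theta+w$, noting that $c<m<1-w$ and hence $g'(c)\le kB$. In either case,
$$2/k\le|g'(\theta)-g'(c)|\le kB\,e^{-6k(c-m)^2},$$
which gives the claim. ∎

We turn to Alice under joint participation. Put $h=\theta(0,1)$. The two directions give the two collusive prices $p^L$ and $p^H$, each of the form $(1+\sigma h)/2$. Let $V_\sigma(t)$ be her best payoff in direction $\sigma$. For $k=1$, the next lemma restates the case analysis of Chakraborty and Das.

LEMMA 3.4. *Under joint participation, the function $V_\sigma$ is strictly increasing. Direction $\sigma$ has an optimal quote equal to $\mathbb EX$ if and only if one of the following holds:*
$$\pi t+\varepsilon\le h,\tag{F}$$
$$\pi t>h\quad\text{and}\quad\Gamma(t):=\int_h^{\pi t}\big(g'(u)-g'(h)\big)\,du\ge\varepsilon g'(h).\tag{O}$$
*Under (F), Alice quotes $\pi t+\varepsilon$ and is* followed. *Under (O), she quotes $\pi t$ and is* opposed. *If neither holds, her optimal quote is $h$ and $\mathbb EX=\pi t+\varepsilon>h$.*

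PROOF. A quote below $h$ gives $\mathbb EX=\pi t+\varepsilon$, and a quote above $h$ gives $\mathbb EX=\pi t$. Alice can approach $h$ from below, so she is followed if she quotes $h$ in equilibrium. Under (F), she obtains $g(\pi t+\varepsilon)$, which is the most possible.

Otherwise, her best quote up to $h$ is $h$, with payoff $\ell(h,\pi t+\varepsilon)$. Higher quotes are worse if $\pi t\le h$. If $\pi t>h$, the best of them is $\pi t$, and
$$g(\pi t)-\ell(h,\pi t+\varepsilon)=\Gamma(t)-\varepsilon g'(h).$$
Finally, the payoff from any fixed positive quote strictly increases with $t$, and the maximum is attained at a positive quote. ∎

LEMMA 3.5. *Let $J\subseteq(0,1)$ be a nondegenerate interval symmetric about $1/2$. Suppose that, under joint participation, a rule has an LPP equilibrium at every $q_0\in J$. Then in some direction, either (O) holds at $t=1/2$, or (F) holds at every $t\in J$ with $t>1/2$.*

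PROOF. Choose $\sigma$ with $V_\sigma(1/2)\ge V_{-\sigma}(1/2)$. For $t>1/2$, we have $V_\sigma(t)>V_{-\sigma}(1-t)$, so Alice takes direction $\sigma$. Conditions (F) and (O) define disjoint closed sets of $t$, since $\Gamma$ vanishes at $\pi t=h$. These sets cover the connected set $J\cap(1/2,1)$, so one of them contains it. If that is the set for (O), it also contains $1/2$. ∎

Fix $\delta\in(0,1/2)$ and put $\eta=\pi\delta$. Under joint participation, let $B_k^*$ be the infimum of the subsidies of deep rules that have an LPP equilibrium at every $q_0\in[\delta,1-\delta]$. Let $F_k(u)=H_k(ku)$ be the probability that the average of $k$ uniform variables is at most $u$.

**Main result:** With one follower, informative prices on this range of beliefs cost less than twice the quadratic subsidy. With $k$ followers who participate jointly, they cost $1/F_k(\eta)$, up to polynomial factors. Table I gives the bounds.

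| Followers | Requirement on $[\delta,1-\delta]$ | Least subsidy of a deep rule |
|---|---|---|
| One, with $\pi\le4\sqrt3-6$ | LPP | $2(1-\eta)$ |
| $k$ large, joint | LPP | between $\frac{2\eta}{ek^2F_k(\eta)}$ and $1+\frac{2\eta}{F_k(\eta)}$ |
| $k$ large, independent | fixed price error $\zeta\in(0,\varepsilon/4)$ | $e^{\Theta(\sqrt k)}$ |

Table I.

### 3.1 Informativeness of prices with one follower

THEOREM 3.6. *Let $k=1$.*

*(a) Some rule has an opposed LPP equilibrium at $q_0$ if and only if $\sqrt{1-\pi}+\sqrt{1-\pi\bar t}<1$.*

*(b) Some rule has an LPP equilibrium at every $q_0\in(0,1)$ if and only if $\pi>4\sqrt3-6$.*

*(c) We have $B_1^*\le2(1-\eta)$ for every $\pi$, with equality if $\pi\le4\sqrt3-6$.*

PROOF. (a) Scale the rule so that $g(1)=g'(h)=1$, and put $\phi(x)=x-g(x)$. This function is concave on $[0,1]$, vanishes at both ends, and is maximized at $h$, where $\phi(h)<h$.

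Suppose that (O) holds, and put $m=\pi t$. Concavity gives $\phi(m)\ge\phi(h)(1-m)/(1-h)$. Therefore
$$\varepsilon\le\Gamma(t)=\phi(h)-\phi(m)<\frac{h(m-h)}{1-h}\le\big(1-\sqrt{1-m}\big)^2.$$
The last step is the AM–GM inequality applied to $1-h$ and $(1-m)/(1-h)$. Since $t\le\bar t$, the stated condition is necessary.

Conversely, put $m=\pi\bar t$ and $c=1-\sqrt{1-m}$. Then $c<m$, and the condition says that $c^2>\varepsilon$. Take the symmetric rule with $g_n$ proportional to $x^2/n+(x-c)_+^{1+1/n}$ and $g_n(1)=1$. These functions converge uniformly to $(x-c)_+/(1-c)$, and the limit of $x-g_n(x)$ has its unique maximum at $c$. Hence $h\to c$ and
$$\Gamma(\bar t)\to\frac{c(m-c)}{1-c}=c^2.$$
So (O) holds for large $n$. By symmetry and Lemma 3.4, the direction with $t=\bar t$ is optimal.

(b) At $\bar t=1/2$, the condition in (a) is $\sqrt\varepsilon<2-\sqrt3$, that is, $\pi>4\sqrt3-6$. If it holds, the rule just constructed satisfies (O) at $1/2$, and hence at all larger $t$. Conversely, (F) fails for $t$ near $1$, because $h<1$. So Lemma 3.5 forces (O) at $t=1/2$.

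(c) Take the symmetric deep rule
$$g(x)=x^2+\frac{1-2\eta}{\eta^2}\,(x-1+\eta)_+^2.$$
It has $g(1)=2(1-\eta)=g'(1-\eta)$, so $h=1-\eta$. Thus (F) holds for all $t\le1-\delta$.

If $\pi\le4\sqrt3-6$, no rule satisfies (O) at $1/2$. By Lemma 3.5, any admissible rule then has $h\ge1-\eta$ in some direction. Hence $B\ge g(1)=g'(h)\ge2h\ge2(1-\eta)$. ∎

For example, at $q_0=0.25$ the quadratic rule has cross-over probability about $0.9537$ [Chakraborty and Das 2014]. The infimum for opposed equilibria over all rules is about $0.8444$, and no belief allows an opposed equilibrium when $\pi\le3/4$.

### 3.2 Informativeness of prices with many followers

THEOREM 3.7. *Under joint participation, if $k\ge\max\{1/\eta,\ 1/(12\varepsilon^2)\}$, then*
$$\frac{2\eta}{e\,k^2F_k(\eta)}\le B_k^*\le1+\frac{2\eta}{F_k(\eta)}.$$
*In particular, for fixed $\pi$ and $\delta$,*
$$\lim_{k\to\infty}\frac{\ln B_k^*}{k}=\sup_{\lambda\in\mathbb R}\Big\{\lambda\eta-\ln\mathbb E e^{\lambda U_1}\Big\}>0.$$

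PROOF. *Lower bound.* For the window $[0,1]$, we have $Q_c=1-F_k(c)=F_k(1-c)$. We first rule out (O) at $t=1/2$. If $0<u\le1/2$, then $F_k(u)\le1/2$, so (2) gives
$$g'(u)-g'(h)\le\frac{F_k(u)}{1-F_k(u)}\,g'(h)\le2F_k(u)g'(h).$$
Hence, if $h<\pi/2$,
$$\frac{\Gamma(1/2)}{g'(h)}<2\int_0^{1/2}F_k(u)\,du=\mathbb E\big|S-\tfrac12\big|\le\frac1{\sqrt{12k}}\le\varepsilon.$$

By Lemma 3.5, (F) must hold at $t=1-\delta$ in some direction. In that direction, $h\ge1-\eta$. Apply (3) with $c=1-\eta(1+1/k)$, which lies in $(0,1-w]$. Since the rule is deep,
$$2\eta/k\le g'(h)-g'(c)\le kB\,F_k\big(\eta(1+1/k)\big).$$
For $r\ge1$, shrinking the set $\{u\in[0,1]^k:\sum u_i\le kr\eta\}$ by the factor $r$ maps it into $\{u\in[0,1]^k:\sum u_i\le k\eta\}$. So $F_k(r\eta)\le r^kF_k(\eta)$. Taking $r=1+1/k$ proves the lower bound.

*Upper bound.* For $0<\rho<\eta$, take the symmetric deep rule with
$$g'(x)=2x+M\min\{1,(x-1+\eta)_+/\rho\},\qquad M=2/F_k(\eta-\rho).$$
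Applying (2) at $c=1-\eta+\rho$ gives $g'(h)\ge2>g'(1-\eta)$. Thus $h>1-\eta$, and (F) holds for all $t\le1-\delta$. The subsidy is at most $1+M\eta$. Now let $\rho\to0$.

The limit follows from Cramér's theorem, which says that $-k^{-1}\ln F_k(\eta)$ converges to the displayed supremum for $0<\eta<1/2$. ∎

For example, let $\pi=1/2$ and $\delta=1/10$. One follower requires a subsidy of exactly $1.9$. For twenty followers, $F_{20}(\eta)=1/20!$, and the subsidy must exceed $2\cdot10^{14}$.

When $\pi\bar t<1/2$, the exponential cost remains even if the rule is tailored to a single belief and a small error is tolerated.

THEOREM 3.8. *Assume joint participation.*

*(a) If a rule is deep and $\pi\bar t<1/2-\gamma$, with $\gamma$ as in Corollary 3.3, then every equilibrium is HPP at $q_0$. Moreover, $p_A\in\{p^L,p^H\}$ and*
$$\big|p_A-\mathbb E[v\mid s_A,p_A]\big|\ge\tfrac12\big(\tfrac12-\pi\bar t-\gamma\big).$$

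*(b) If $\pi\bar t>1/2$, some deep rule that does not depend on $k$ has an LPP equilibrium at $q_0$ for all large $k$.*

PROOF. (a) In both directions, $|h-1/2|\le\gamma$. Also, $\pi t\le\pi\bar t$ and $\pi t+\varepsilon\ge1-\pi\bar t$. So (F) and (O) both fail, and Lemma 3.4 gives $\mathbb EX-h\ge1/2-\pi\bar t-\gamma$. Errors in the price $p$ are half as large as errors in $x$.

(b) Choose $c\in(1/2,\pi\bar t)$, and take the symmetric rule $g(x)=x^2+2(x-c)_+^2/(\pi\bar t-c)^2$. For large $k$, Corollary 3.3 gives $h<c$. Then $\Gamma(\bar t)\ge2>\varepsilon g'(h)$, so (O) holds. ∎

Thus, among deep rules with subsidy $e^{o(k)}$, the collusive prices always tend to $1/4$ and $3/4$. The best limiting cross-over probability is exactly $1/(2\bar t)$.

### 3.3 Independent participation

Call a rule *$\zeta$-accurate* if, at every $q_0\in[\delta,1-\delta]$, it has an equilibrium with $|p_A-\mathbb E[v\mid s_A,p_A]|\le\zeta$.

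THEOREM 3.9. *Assume independent participation as defined in Section 2. Fix $\pi$, $\delta$ and $\zeta>0$, and let $k\to\infty$. If $\zeta<\varepsilon/4$, the infimum of the subsidies of $\zeta$-accurate deep rules is $e^{\Theta(\sqrt k)}$. If $\zeta>\varepsilon/4$, the quadratic rule is $\zeta$-accurate for all large $k$.*

PROOF. The followers face a random window $[a,b]$, with $ka\sim\mathrm{Bin}(k,\pi t)$ and $kb\sim\mathrm{Bin}(k,\pi t+\varepsilon)$. If nobody is present, then $X=a=b$. Let $\mu_t(x)$ be the expectation of $X$ after Alice quotes $x$, with ties resolved in her favor. It is a nonincreasing, left-continuous step function of $x$.

Alice can approach any quote from below. So in equilibrium she chooses a maximizer $x>0$ in
$$V_\sigma(t)=\max_x\ell(x,\mu_t(x)),$$
and $\mathbb EX=\mu_t(x)$. A maximizer satisfies $x\le\mu_t(x)$, since otherwise quoting $\mu_t(x)$ would be better.

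Raising $t$ with the set of participants held fixed translates the window upward. By Lemma 3.1, $\mu_t(x)$ and $V_\sigma(t)$ therefore strictly increase with $t$. As in Lemma 3.5, there is a direction that Alice takes for all $t>1/2$. Write $V$ for its value. For a deep rule and $t>1/2$, we have $\pi^2/4\le g(\pi t)\le V(t)\le B$.

*Lower bound.* Let $\zeta<\varepsilon/4$, and put $\rho=(\varepsilon/2-2\zeta)/3$ and $\Delta=1/\sqrt{\rho k}$. Call a window *typical* if both endpoints are within $\Delta$ of their means. By Chebyshev's inequality, a window is atypical with probability at most $\rho/2$. We may assume $\ln B\le\sqrt k$, so that $\gamma\to0$. All the estimates below are uniform in $t$.

Let $1/2<t<t'\le1-\delta$, where $t'=t+3\Delta/\pi$, and let $x$ be an accurate equilibrium quote at $t$. Round $\pi t+\Delta$ and $\pi t+\varepsilon+\Delta$ up to multiples $a^*$ and $b^*$ of $w$. By Corollary 3.3,
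$$\theta^*:=\theta(a^*,b^*)=\pi t+\varepsilon/2+o(1).$$

Every typical window at $t$ has threshold at most $\theta^*$. If $x>\theta^*$, it would follow that $\mu_t(x)\le\pi t+\rho/2<x$, which is impossible. Hence $x\le\theta^*$, and accuracy gives
$$\mu_t(x)\le\theta^*+2\zeta=\pi t+\varepsilon-3\rho+o(1).$$

Every typical window at $t'$ has $a\ge a^*$ and $b\ge b^*$, so it yields $X=b$ after the quote $x$. Hence $\mu_{t'}(x)\ge\pi t+\varepsilon-\rho/2$. For large $k$, we conclude that $\mu_{t'}(x)\ge\mu_t(x)+\rho$.

Since $g(x)\le xg'(x)$, we have $V(t)\le g'(x)\mu_t(x)\le g'(x)$. Alice may also quote $x$ at $t'$, so
$$V(t')\ge V(t)+\rho g'(x)\ge(1+\rho)V(t).$$
The interval $(1/2,1-\delta]$ contains $\Omega(\sqrt k)$ consecutive such steps. Therefore $B\ge e^{\Omega(\sqrt k)}$.

*Upper bound.* We use an exponential rule, an idea due to Oesterheld et al. [2023]. Take the symmetric deep rule with $g'(x)=2(e^{\lambda x}-1)/\lambda$, where $\lambda=C\sqrt k$. Its subsidy is at most $e^\lambda$ for large $k$.

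Translating a window multiplies the measure $dg'$ on it by a constant. By the formulas of Lemma 3.1, $\theta(a,b)-a$ therefore depends only on the number $K$ of followers present. Given $K$, we have $ka\sim\mathrm{Bin}(k-K,t)$. For $t\in[\delta,1-\delta]$, each value of this binomial has probability $O((k-K+1)^{-1/2})$. Moreover,
$$\mathbb E(k-K+1)^{-1/2}\le\big(\mathbb E(k-K+1)^{-1}\big)^{1/2}\le(\pi k)^{-1/2}.$$
So, for a constant $C_1$ that depends only on $\pi$ and $\delta$,
$$\mu_t(x)-\mu_t(x+1/\lambda)\le\Pr\big(K\ge1,\ x\le\theta(a,b)<x+1/\lambda\big)\le\frac{C_1(k/\lambda+1)}{\sqrt k}.$$
Choose $C$ so that, for large $k$, the right side plus $1/\lambda$ is at most $\zeta$.

Suppose that a maximizer had $d=\mu_t(x)-x>2\zeta$. Then $x'=x+1/\lambda<1$ would satisfy
$$\mu_t(x')-x'>d/2,\qquad g'(x')\ge e\,g'(x),\qquad g(x')>g(x).$$
The quote $x'$ would pay more than $g(x)+g'(x)d$, a contradiction. Hence $0\le\mu_t(x)-x\le2\zeta$, and the rule is $\zeta$-accurate.

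*The quadratic rule.* Here $\ell(x,\mu)=\mu^2-(\mu-x)^2$. By Corollary 3.3 and the concentration of the window, some quote $\pi t+\varepsilon/2-o(1)$ has $\mu_t(x)=\pi t+\varepsilon-o(1)$. Thus $V_\sigma(t)\ge(\pi t+\varepsilon)^2-\varepsilon^2/4-o(1)$. Since $\mu_t\le\pi t+\varepsilon$ everywhere, every maximizer has $|\mu_t(x)-x|\le\varepsilon/2+o(1)$. The price error is therefore at most $\varepsilon/4+o(1)$. ∎

This proof uses the assumption that the participants know the window. We make no claim about the variant in which arrivals are revealed one at a time.

### 3.4 Truthfulness of actions

No rule makes the participating followers vote their signals: by Lemma 3.1, they always vote as a bloc. Under joint participation, what the subsidy buys is Alice's information. With the rules of Theorems 3.6(c) and 3.7, she quotes
$$p_A=\tfrac12\big(1+\sigma(\pi\bar t+\varepsilon)\big),$$
in the direction of the likelier follower signal. This price determines $q_0$ throughout $[\delta,1-\delta]$. It therefore reveals her signal whenever her two possible posteriors are distinct and lie in that range.

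Theorem 3.8 gives the opposite conclusion for smaller subsidies. Fix $\pi<1/2$, and take any sequence of deep rules with subsidy $e^{o(k)}$. For large $k$, Alice's quote takes at most two values over all priors and all equilibria, and it misses the expected outcome by at least $(1-2\pi)/4-o(1)$.
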